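\documentclass[12pt]{article}
\usepackage{amsfonts,amssymb,amsthm,amsmath}
\newtheorem{Th}{Theorem}
\newtheorem{Lm}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathfrak{W}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\cav}{cav}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{The Worst-Case Error of Averboukh's Transformation for Auxiliary Games with Simple Motions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Averboukh showed that an approach game is equivalent to a game ``at the moment'' if its target is the controllability set of an auxiliary control system commuting with the dynamics. We let the second player act in the auxiliary system too. For auxiliary systems with simple motions, and dynamics invariant under translations of the auxiliary phase variable, we find the exact worst-case error of the transformation, also when the approach problem is iterated $N$ times. This error is zero if the auxiliary Hamiltonian is concave. Otherwise its order lies between $N^{-1}$ and $N^{-1/2}$, and every power in this range occurs in dimension three.
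\end{abstract}

\section{Introduction}
In the theory of N.N.~Krasovskii and A.I.~Subbotin \cite{KS} an approach game is solved by finding a maximal stable bridge. It is useful to reduce this task to one with a fixed terminal moment. For a cylindrical target it suffices to let the first player freeze the motion \cite{MBT}; see \cite{LT} for games with state constraints. Yu.~Averboukh \cite{Av} replaced freezing by switching to an auxiliary control system. He proved that this transformation is exact if the target is the controllability set of the auxiliary system and the flows of the two systems commute.

A controllability set is the solvability set of a game with one player. We ask whether the theorem extends to solvability sets of auxiliary games with two players, the flows still commuting. One may also hope for less, namely that finitely many nested approach problems, posed for the two systems in turn, reproduce the transformed game. We show that both statements fail for a suitable commuting system whenever the auxiliary Hamiltonian is not concave in the adjoint variable. For auxiliary systems with simple motions and translation invariant dynamics, a class containing both examples of \cite{Av} (for the cylinder no coordinate is translated), we compute the worst-case error after $N$ rounds exactly and study its order.

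Several earlier works are related to ours. Nested approach problems for a single system are studied in \cite{HSH}, and problems with switching costs in \cite{CE,Yong}. The closest in method is the theory of pathwise Hamilton--Jacobi equations of P.-L.~Lions and P.E.~Souganidis; see \cite{LSS}. There the Hamiltonians $H(p)$ and $-H(p)$ alternate according to a prescribed path, and well-posedness for all continuous paths holds exactly when $H$ is a difference of convex functions. Iterated convex envelopes and approximation by such differences are tools of that theory. In our problem the switching moments are chosen by feedback and one of the two Hamiltonians is arbitrary. The order $N^{-1/2}$ is familiar as an upper estimate from the extremal shift rule \cite{KS}. Our contribution is the exact formula and the lower bounds.

\section{Definitions and Preliminaries}
All systems below have the form
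$$\dot X=h(X,u,v),\qquad t\in[0,\vartheta],\quad X\in\R^d,\quad u\in P,\quad v\in Q,$$
where $u$ is the control of the first player and $v$ that of the second. The sets $P,Q$ are compact subsets of Euclidean spaces. The function $h$ is continuous, is locally Lipschitz in $X$ uniformly in the controls, and satisfies $|h|\le C(1+|X|)$. The \emph{Hamiltonian} of the system is $\max_v\min_u\langle p,h(X,u,v)\rangle$. The system has \emph{simple motions} if $h$ does not depend on $X$. We write $B$ for the closed unit ball and $F^\eps$ for the closed $\eps$-neighbourhood of a set $F$.

Every positively homogeneous function $H(p)$ with Lipschitz constant $\Lambda$ is the Hamiltonian of a system with simple motions (cf.\ \cite{ES}). Indeed, let the first player choose $(u,a)\in B\times[0,1]$, let $v$ be a unit vector, and put
$$h=(H(v)+2\Lambda a)v+\Lambda(u-\langle u,v\rangle v).$$
With $\lambda=\langle p,v\rangle$ we have
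$$\min_{u,a}\langle p,h\rangle=\lambda H(v)+2\Lambda\min\{\lambda,0\}-\Lambda|p-\lambda v|\le H(\lambda v)-\Lambda|p-\lambda v|\le H(p),$$
and equality holds when $p=|p|v$.

A \emph{$v$-motion} is a solution of $\dot X\in\co h(X,P,v)$. The $v$-motions issuing from a given position form a compact set in the uniform norm. Let $M\subset[0,\vartheta]\times\R^d$ be closed. A closed set $W$ is a ($u$-stable) \emph{bridge to $M$} if for every position of $W$ and every $v\in Q$ some $v$-motion from this position reaches $M$ and stays in $W$ up to that moment. The largest bridge is denoted by $\W_h(M)$. It is the solvability set of the $M$-approach problem in the class of counterstrategies \cite{KS}. It contains $M$ and increases with $M$.

Consider a main system $f(X,u,v)$ with Hamiltonian $H$ and an auxiliary system $g(X,\omega,w)$ with Hamiltonian $G$. Here $\omega\in\Omega$ is chosen by the first player and $w\in\Gamma$ by the second. The \emph{transformed system} is
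$$\dot X=f^*=\nu f(X,u,v)+(1-\nu)g(X,\omega,w),\qquad \nu\in\{0,1\}.$$
Its controls are $(\nu,u,\omega)$ and $(v,w)$, and its Hamiltonian is $\min\{H,G\}$. For a nonempty closed set $F\subset\R^d$ put
$$M_0(F)=\{\vartheta\}\times F,\qquad \W^*(F)=\W_{f^*}(M_0(F)),$$
$$M_{2k-1}(F)=\W_g(M_{2k-2}(F)),\qquad M_{2k}(F)=\W_f(M_{2k-1}(F)).$$
Concatenation of motions shows that $M_0(F)\subset M_1(F)\subset\dots\subset\W^*(F)$. The set $M_{2N}(F)$ corresponds to $N$ rounds, each consisting of an $f$-phase and a $g$-phase whose ends are chosen by the first player during the play.

In this notation statement 2 of the theorem in \cite{Av} reads as follows. \emph{If $g$ does not depend on $w$, and the flows of $f$ and $g$ under constant controls commute, then $M_2(F)=\W^*(F)$.}

Define the \emph{error after $N$ rounds} by
$$\eps_N(f,g,F)=\inf\{\eps>0:\ \W^*(F)\subset M_{2N}(F^\eps)\}.$$
Compactness of the sets of motions gives, by induction, $\bigcap_{\eps>0}M_j(F^\eps)=M_j(F)$. Hence $\eps_N=0$ if and only if $M_{2N}(F)=\W^*(F)$.

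The least concave majorant of a function $\psi$ on a convex set is denoted by $\cav\psi$. Its value at $\xi$ is the supremum of $\sum\lambda_i\psi(\xi_i)$ over finite convex combinations $\xi=\sum\lambda_i\xi_i$. A function is called \emph{DC} if it is a difference of two finite convex functions. We shall use the mixing lemma \cite[Lemma 4.8]{VZ}: \emph{a continuous function on an open convex subset of $\R^n$ is DC if at every point it coincides with one of finitely many given DC functions on that set.}

\section{Main result}
Let the auxiliary system have simple motions:
$$\dot x=g(\omega,w),\qquad x\in\R^n.$$
Let $L>0$ be a Lipschitz constant of its Hamiltonian $G(p)$. We call a main system \emph{admissible} if its phase variable is $X=(x,z)\in\R^n\times\R^m$ for some $m\ge0$ and its right-hand side $f(z,u,v)\in\R^{n+m}$ does not depend on $x$. The auxiliary system is extended by $\dot z=0$, so the flows of $f$ and $g$ commute. The \emph{worst-case error} is
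$$\mathcal E_N(g)=\sup\eps_N(f,g,F),$$
the supremum being taken over all $m$, all admissible $f$ and all nonempty closed $F$.

Let $\hat G=\cav G$ on the ball $B\subset\R^n$, and put
$$D(p)=\hat G(p)-G(p),\qquad \Delta=\sup_{p\in B}D(p).$$
Thus $\Delta=0$ exactly when $G$ is concave. For $\xi=(p,q)$ in the cylinder $\Xi=B\times\R$ put
$$\gamma(\xi)=G(p)+q,\qquad \chi(\xi)=\begin{cases}+\infty,&\gamma(\xi)<0,\\ 0,&\gamma(\xi)\ge0.\end{cases}$$
Define functions on $\Xi$ by
\begin{equation}\label{rec}
\varphi_0=+\infty,\quad \varphi_{2k-1}=\cav\min\{\varphi_{2k-2},\gamma\},\quad \varphi_{2k}=\cav\min\{\varphi_{2k-1},\chi\},
\end{equation}
and let $c_N=\sup_\Xi\varphi_{2N}$. These numbers depend on $G$ only.

\begin{Th}\label{th1}
Let $g$ have simple motions. Then the following statements hold.
\begin{enumerate}
\item $\mathcal E_N(g)=\vartheta c_N$ for all $N\ge1$. In particular $\mathcal E_1(g)=\vartheta\Delta$. The supremum does not change if one allows only $m=1$, systems $f$ with simple motions, and $F=\{0\}$.
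\item For all $N\ge1$,
$$\frac{\Delta}{N}\le c_N\le\min\Big\{\Delta,\frac{L}{\sqrt N}\Big\}.$$
For every $c<\Delta$ a single admissible system $f$ satisfies $\eps_N(f,g,\{0\})\ge c\vartheta/N$ for all $N$.
\item If $G$ is DC, then $c_N=O(1/N)$. Conversely, if $c_N=O(1/N)$, then $G$ is DC near every point $p$ with $|p|<1$ and $D(p)>0$. If $D(0)>0$, then $c_N=O(1/N)$ if and only if $G$ is DC on $\R^n$.
\end{enumerate}
\end{Th}

Every power allowed by statement 2 occurs.

\begin{Th}\label{th2}
For every $\alpha\in[1/2,1]$ there are systems $f,g$ with simple motions in $\R^3$ and constants $c,C>0$ such that $\min\{H,G\}\equiv0$ and
$$c\,\vartheta N^{-\alpha}\le\eps_N(f,g,\{0\})\le\mathcal E_N(g)\le C\vartheta N^{-\alpha}\qquad\text{for all }N\ge1.$$
\end{Th}

The necessity of concavity is not confined to simple motions.

\begin{Th}\label{th3}
Let $g(x,\omega,w)$ be any auxiliary system in $\R^n$ such that $G(x_0,\cdot)$ is not concave for some $x_0$. Add $n+1$ coordinates which $g$ leaves constant. There is a system $f$ with simple motions, moving only the added coordinates and therefore commuting with $g$, such that for every $N$ some closed set $F$ satisfies $M_{2N}(F)\ne\W^*(F)$.
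\end{Th}

The three theorems are proved at the end of Section 4.

By the separation theorem, a vector $e$ satisfies $G(x,\cdot)\le\langle\cdot,e\rangle$ exactly when it lies in
$$V(x)=\bigcap_{w\in\Gamma}\co g(x,\Omega,w).$$
So a concave $G(x,\cdot)$ is the Hamiltonian of the one-player inclusion $\dot x\in V(x)$. In this sense Theorem \ref{th3} says that the class of auxiliary systems in \cite{Av} cannot be enlarged. For simple motions the condition $D(0)>0$ means that $V$ is empty.

We give two examples. Let $g=\omega+w$ with $|\omega|\le a$ and $|w|\le b$, so that $G(p)=(b-a)|p|$. The sinking island of \cite{Av} corresponds to $a=1$, $b=0$. For $b\le a$ the transformation remains exact. For $b>a$ we have $\Delta=b-a$, and Lemma \ref{major} below with $\tilde G=G$ and $\phi=(b-a)(1-|p|)$ gives
$$\mathcal E_N(g)=\frac{(b-a)\vartheta}{N}.$$
Thus the lower bound of statement 2 is attained.

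Now let $g=\omega+w$ with arbitrary compact sets $\Omega,\Gamma\subset\R^n$. Then $G$ is DC. Hence either $\mathcal E_N(g)=0$ for all $N$, or $\mathcal E_N(g)$ has exact order $1/N$.

\section{Some Properties of Iterated Concave Envelopes}

\begin{Lm}\label{basic}
Let $j\ge1$ and $\xi=(p,q)\in\Xi$.
\begin{enumerate}
\item[(a)] $\min\{\hat G(p)+q,0\}\le\varphi_{j+1}(\xi)\le\varphi_j(\xi)\le\varphi_1(\xi)=\hat G(p)+q$.
\item[(b)] The function $\varphi_j$ is nondecreasing in $q$, and $\varphi_j-q$ is nonincreasing in $q$.
\item[(c)] Suppose that $j$ is even and $\gamma(\xi)\le0$, or that $j$ is odd and $\varphi_j(\xi)<\gamma(\xi)$. Then $j\ge2$ and $\varphi_j(\xi)=\varphi_{j-1}(\xi)$.
\end{enumerate}
\end{Lm}
\begin{proof}
The formula for $\varphi_1$ and the monotonicity in $j$ follow from (\ref{rec}). By induction $\varphi_j\ge\min\{\gamma,0\}$. Given a convex combination $p=\sum\lambda_ip_i$ in $B$, put $\sigma=q+\sum\lambda_iG(p_i)$ and $q_i=\sigma-G(p_i)$. Then $\xi=\sum\lambda_i(p_i,q_i)$ and $\gamma(p_i,q_i)=\sigma$. So $\varphi_j(\xi)\ge\min\{\sigma,0\}$, which gives (a).

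The functions $\varphi_j$ and $\varphi_j-q$ are concave in $q$. The first is bounded below as $q\to+\infty$, and the second as $q\to-\infty$. This gives (b).

In (c) the case $j=1$ is excluded because $\varphi_1\ge\gamma$. The equality follows from (\ref{rec}) and $\varphi_j\le\varphi_{j-1}$. For even $j$ and $\gamma(\xi)=0$ one also uses continuity in $q$.
\end{proof}

The next lemma iterates the elementary half of Pshenichnyi's formula for games with simple motions \cite{Psh}.

\begin{Lm}\label{evade}
Let $f,g$ have simple motions in $\R^d$, and let $\min\{H,G\}\le0$. On a convex set $K\subset\rho B$ define
$$\psi_0=+\infty,\quad\psi_{2k-1}=\cav\min\{\psi_{2k-2},G\},\quad\psi_{2k}=\cav\min\{\psi_{2k-1},H\}.$$
Then $\eps_N(f,g,\{0\})\ge\vartheta\rho^{-1}\sup_K\psi_{2N}$.
\end{Lm}
\begin{proof}
By separation, for every $(v,w)$ the convex hull of the velocities of $f^*$ contains $0$. Hence $[0,\vartheta]\times\{0\}$ is a bridge, and $(0,0)\in\W^*(\{0\})$. It remains to show that
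\begin{equation}\label{support}
\langle p,X\rangle+(\vartheta-t)\psi_j(p)\le\rho\eps\qquad\text{for }(t,X)\in M_j(\eps B),\ p\in K,
\end{equation}
with the convention $0\cdot\infty=0$. This is clear for $j=0$.

Let $j\ge1$, and let $H_j$ be $G$ for odd $j$ and $H$ for even $j$. Take the control of the second player that attains the maximum in $H_j(p)$. Some corresponding motion from $(t,X)$ reaches a position $(t',X')\in M_{j-1}(\eps B)$, and $\langle p,X'-X\rangle\ge(t'-t)H_j(p)$. By the induction hypothesis,
$$\langle p,X\rangle+(t'-t)H_j(p)+(\vartheta-t')\psi_{j-1}(p)\le\rho\eps.$$
For $t=\vartheta$ this is (\ref{support}). For $t<\vartheta$ it shows that the affine function $(\rho\eps-\langle p,X\rangle)/(\vartheta-t)$ majorizes $\min\{\psi_{j-1},H_j\}$ on $K$. Hence it majorizes $\psi_j$.
\end{proof}

We now construct the worst main systems. In them the second player can undo the auxiliary game at high speed, and one extra coordinate serves as a clock.

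\begin{Lm}\label{lower}
There are systems $f_R$, $R\ge3L$, with simple motions in $\R^{n+1}$ such that
$$\liminf_{R\to\infty}\eps_N(f_R,g,\{0\})\ge\vartheta c_N\quad\text{for all }N,$$
$$\liminf_{R\to\infty}\ \inf_N N\eps_N(f_R,g,\{0\})\ge\vartheta\Delta.$$
Moreover,
\begin{equation}\label{pointwise}
\varphi_{2N}(p,q)\ge D(p)/N\qquad\text{whenever }\gamma(p,q)\ge0.
\end{equation}
\end{Lm}
\begin{proof}
Write covectors of $\R^{n+1}$ as $(p,r)$. Put $e=(0,R^2)$ and $\chi_R=R\max\{-\gamma,0\}$. The system $(g,0)+e$ has Hamiltonian $\gamma(p,R^2r)$. Choose $f_R$ so that $f_R+e$ has Hamiltonian $\chi_R(p,R^2r)$. This is possible because the latter function is positively homogeneous and Lipschitz. Adding $e$ to both systems transforms all solvability sets by the map $(t,X)\mapsto(t,X-(\vartheta-t)e)$, so it does not change $\eps_N$.

Define $\varphi_j^R$ by (\ref{rec}) with $\Xi$ replaced by $\Xi_R=B\times[-R,R]$ and $\chi$ replaced by $\chi_R$. Since $\min\{\gamma,\chi_R\}\le0$, Lemma \ref{evade} with $K=B\times[-1/R,1/R]$ and $\rho=1+1/R$ gives
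\begin{equation}\label{epsR}
\eps_N(f_R,g,\{0\})\ge\vartheta\rho^{-1}\sup\varphi^R_{2N}.
\end{equation}
The functions $\varphi_j^R$ increase with $R$ and do not exceed $\varphi_j$. Their limit is concave on $\Xi$. As $\chi_R\uparrow\chi$, induction on $j$ shows that this limit majorizes the minimum in (\ref{rec}) and hence equals $\varphi_j$. This proves the first inequality.

Now fix $p\in B$ and $0<a<D(p)$, and put $b=R-L$. Write $\varphi_j^R[\sigma]=\varphi^R_j(p,\sigma-G(p))$, so that $\sigma$ is the value of $\gamma$. Since $a<2L$, the segment $-a\le\sigma\le b$ lies in $\Xi_R$. We have $\varphi_j^R\ge0$ wherever $\gamma\ge0$. By the definition of $D(p)$, some convex combination of points $(p_i,-G(p_i))\in\Xi_R$ lies over $p$ and has $\sigma<-a$. Hence $\varphi_j^R[\sigma]\ge0$ on $[-a,b]$ for all $j$.

Define positive numbers $x_k\le b$ and $y_k$ by
$$x_1=b,\qquad\frac1{y_k}=\frac1{x_k}+\frac\rho a,\qquad\frac1{x_{k+1}}=\frac1{y_k}+\frac\rho b.$$
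Note that $y_k/R<a$. We claim that
$$\varphi^R_{2k-1}[x_k]\ge x_k,\qquad\varphi^R_{2k}[-y_k/R]\ge y_k.$$
The first inequality holds for $k=1$. If it holds for some $k$, concavity on $[-a,x_k]$ gives
$$\varphi^R_{2k-1}[-y_k/R]\ge x_k\,\frac{a-y_k/R}{a+x_k}=y_k.$$
At this point $\chi_R=y_k$, so the second inequality follows. Then concavity on $[-y_k/R,b]$ gives
$$\varphi^R_{2k}[x_{k+1}]\ge y_k\,\frac{b-x_{k+1}}{b+y_k/R}=x_{k+1}.$$
At this point $\gamma=x_{k+1}$, so the first inequality holds for $k+1$. The claim is proved, and therefore
\begin{equation}\label{line}
\varphi^R_{2N}[-y_N/R]\ge y_N\ge\frac1{N\rho\,(1/a+1/b)}\qquad\text{for all }N.
\end{equation}
Let $R\to\infty$ and then $a\to D(p)$. Together with (\ref{epsR}) this gives the second inequality of the lemma. Together with $\varphi_{2N}\ge\varphi_{2N}^R$ and Lemma \ref{basic}(b) it gives (\ref{pointwise}). If $D(p)=0$, then (\ref{pointwise}) is contained in Lemma \ref{basic}(a).
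\end{proof}

The matching upper bound has to cover nonconvex targets and nonlinear main systems. We use control with a guide \cite{KS}, the distance to the guide being replaced by a regularized conjugate of $\varphi_j$.

\begin{Lm}\label{upper}
For every admissible $f$ and every nonempty closed $F$ we have $\eps_N(f,g,F)\le\vartheta c_N$.
\end{Lm}
\begin{proof}
Fix $\eta\in(0,1)$ and put $\beta=\vartheta(c_N+2\eta)$. Let $\eps>\beta/(1-\eta)$ and $(t_0,X_0)\in\W^*(F)$. It suffices to prove that $(t_0,X_0)\in M_{2N}(F^\eps)$.

Let $|f^*|\le C_0(1+|X|)$. No motion of $f$, $g$ or $f^*$ leaves the compact set
$$T=\{(t,X):\ 0\le t\le\vartheta,\ 1+|X|\le(1+|X_0|)e^{C_0t}\}.$$
Thus $W=\W^*(F)\cap T$ is a compact bridge to $M_0(F)$ for $f^*$. Let $\Lambda$ be a Lipschitz constant of $f$ on a ball containing all sections of $T$. Put $\kappa=2\Lambda+1$ and $\Xi'=(1-\eta)B\times\R$. The functions $\varphi_j$, $j\ge1$, are finite and concave on $\Xi$, hence continuous on $\Xi'$.

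Let $\lambda>0$ be small. For $X=(x,z)$, $Y=(x',z')$ and $j\ge1$ put
$$\Pi=\lambda^{-1}e^{\kappa(\vartheta-t)}|z-z'|^2,$$
\begin{multline}\label{Psi}
\Psi_j(t,X;s,Y)=\Pi+\max_{(p,q)\in\Xi'}\Big\{\langle p,x-x'\rangle+(q+\eta)(t-s)\\
+(\vartheta-t)\big(\varphi_j(p,q)+2\eta\big)-\lambda|p|^2-\lambda(q+L+1)^2\Big\}.
\end{multline}
The expression in braces is strictly concave, and $|\varphi_j|\le L+|q|$. So the maximizer $(p,q)$ is unique and depends continuously on the arguments. Hence $\Psi_j$ is continuous, and by Danskin's theorem it is continuously differentiable for $t<\vartheta$. With $r=2\lambda^{-1}e^{\kappa(\vartheta-t)}(z-z')$ we have
\begin{equation}\label{deriv}
\begin{gathered}
\partial_t\Psi_j=q-\eta-\varphi_j(p,q)-\kappa\Pi,\qquad\partial_s\Psi_j=-q-\eta,\\
\nabla_X\Psi_j=-\nabla_Y\Psi_j=(p,r).
\end{gathered}
\end{equation}
Define the closed sets
$$E_0=M_0(F^\eps),\qquad E_j=\Big\{(t,X)\in T:\ \min_{(s,Y)\in W}\Psi_j(t,X;s,Y)\le\beta\Big\}.$$
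Taking $(s,Y)=(t_0,X_0)$ and using $c_N\ge0$, we get $(t_0,X_0)\in E_{2N}$. We shall show that $E_j$ is a bridge to $E_{j-1}$, for $g$ if $j$ is odd and for $f$ if $j$ is even. Then $E_j\subset M_j(F^\eps)$ by induction, and the lemma follows.

\emph{Terminal positions.} Let $(\vartheta,X)\in E_j$, let $(s,Y)$ attain the minimum, and put $\delta=\vartheta-s$. From (\ref{Psi}),
$$(1-\eta)|x-x'|-\lambda-(L+1)\delta+\frac{\delta^2}{4\lambda}+\frac{|z-z'|^2}{\lambda}\le\beta.$$
As $0\le\delta\le\vartheta$, both $\delta$ and $|z-z'|$ are $O(\sqrt\lambda)$, and $|x-x'|\le\beta/(1-\eta)+O(\sqrt\lambda)$. Also $\dist(Y,F)=O(\delta)$, since a motion in $T$ leads from $(s,Y)$ to $M_0(F)$. These estimates are uniform in $X$ and $j$. Fix $\lambda$ so small that they imply $X\in F^\eps$ and that $\lambda\Lambda^2\le4\eta$. At $t=\vartheta$ the function $\Psi_j$ does not depend on $j$. Hence every position of $E_j$ with $t=\vartheta$ lies in $E_{j-1}$.

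Now let $(t,X)\in E_j\setminus E_{j-1}$, so that $t<\vartheta$. Let $(s,Y)$ attain the minimum, and let $\xi=(p,q)$ be the maximizer in (\ref{Psi}). If $j\ge2$, then
\begin{equation}\label{differ}
\varphi_j\text{ and }\varphi_{j-1}\text{ do not coincide on any neighbourhood of }\xi\text{ in }\Xi'.
\end{equation}
Otherwise $\xi$ would be a local, hence global, maximizer for the index $j-1$. This would give $\Psi_{j-1}=\Psi_j\le\beta$ at the given point, and $(t,X)\in E_{j-1}$.

We claim that for every control of the second player the first player has a constant control along which $\Psi_j(\cdot,\cdot\,;s,Y)$ has negative derivative at $(t,X)$.

\emph{Odd $j$.} By (\ref{differ}), continuity and Lemma \ref{basic}(c) we have $\varphi_j(\xi)\ge\gamma(\xi)$. Given $w$, choose $\omega$ with $\langle p,g(\omega,w)\rangle\le G(p)$. By (\ref{deriv}) the derivative is at most $\gamma(\xi)-\varphi_j(\xi)-\eta\le-\eta$.

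\emph{Even $j$.} By (\ref{differ}) and Lemma \ref{basic}(c) we have $\gamma(\xi)\ge0$, and therefore $\varphi_j(\xi)\ge0$. Next, $s<\vartheta$. Indeed, for $s=\vartheta$ the terms of (\ref{Psi}) that depend on $q$ are
$$(\vartheta-t)(\varphi_j(p,q)-q)-\lambda(q+L+1)^2.$$
Lemma \ref{basic}(b) would then force $q\le-L-1$, and so $\gamma(\xi)<0$.

For every $(v,w)$ some motion $Y(\cdot)$ of $f^*$ from $(s,Y)$ stays in $W$ on $[s,\vartheta]$. Let $\zeta$ be a limit point of $(Y(s')-Y)/(s'-s)$ as $s'\downarrow s$. It lies in the convex hull of the velocities of $f^*$ at $Y$ for this $(v,w)$. Minimality of $(s,Y)$ and (\ref{deriv}) give $q+\eta+\langle(p,r),\zeta\rangle\le0$. Consequently
$$q+\eta+\min\{H(z',p,r),G(p)\}\le0.$$
Since $q+G(p)\ge0$, we obtain $q+H(z',p,r)\le-\eta$. Given $v$, choose $u$ with
$$\langle(p,r),f(z,u,v)\rangle\le H(z,p,r)\le H(z',p,r)+\Lambda(1+|r|)|z-z'|.$$
As $|r||z-z'|=2\Pi$, the derivative is at most
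$$-2\eta+\Lambda|z-z'|+(2\Lambda-\kappa)\Pi\le-2\eta+\Lambda|z-z'|-\frac{|z-z'|^2}{\lambda}\le-2\eta+\frac{\lambda\Lambda^2}4\le-\eta.$$
The claim is proved.

Thus, whatever the control of the second player, from each position of $E_j\setminus E_{j-1}$ some motion stays in $E_j$ for a positive time. Fix this control and an initial position in $E_j$. By compactness there is a motion that stays in $E_j$ on the longest initial interval. At the end of this interval it must be in $E_{j-1}$. So $E_j$ is a bridge to $E_{j-1}$.
\end{proof}

\begin{Lm}\label{major}
Let $\tilde G\le G\le\tilde G+\eta$ on $B$. Let $\phi\ge0$ be a function such that $\phi$ and $\tilde G+\phi$ are concave on $B$. Then $c_N\le\eta+N^{-1}\sup_B\phi$.
\end{Lm}
\begin{proof}
We show by induction that
$$\varphi_{2k-1}(p,q)\le\eta+\frac{\tilde G(p)+q+\phi(p)}k,\qquad\varphi_{2k}(p,q)\le\eta+\frac{\phi(p)}k.$$
Both right-hand sides are concave, so it suffices to bound the minima in (\ref{rec}). The first inequality is clear for $k=1$. It implies the second, because $\tilde G+q<0$ where $\gamma<0$, and $\chi=0$ elsewhere. The second implies the first for $k+1$, because
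$$\min\{\varphi_{2k},\gamma\}\le\frac k{k+1}\Big(\eta+\frac\phi k\Big)+\frac1{k+1}\big(\eta+\tilde G+q\big).\qedhere$$
\end{proof}

In the next proof we construct a concave function with a corner along the graph of $-G$. The passage from corners to DC graphs follows an idea of L.~Zaj\'{\i}\v{c}ek \cite{Z}; see also \cite{PRZ}.

\begin{Lm}\label{dc}
Suppose that $c_k\le A/k$ for all $k$, where $A>0$. If $|p_0|<1$ and $D(p_0)>0$, then $G$ is DC in a neighbourhood of $p_0$.
\end{Lm}
\begin{proof}
Choose $a>0$ and an open ball $O\subset B$ about $p_0$ on which $D>2a$. Fix an integer $J\ge\max\{2,A/a\}$ and put
$$\Theta_N=\sum_{k=N+1}^{JN}\varphi_{2k-1},\qquad\Phi_N=\sum_{k=N+1}^{JN}\varphi_{2k}.$$
On the open convex set $U=\{(p,q):|p|<1,\ \hat G(p)+q>0\}$ we have $0\le\Phi_N\le A\ln J$. So a subsequence of the concave functions $\Phi_N$ converges on $U$ to a concave function $\Phi$ with the same bounds.

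Fix $p\in O$, and again write the value of $\gamma(p,q)$ in square brackets as the argument. By Lemma \ref{basic}(c), $\Theta_N[\sigma]=\Phi_N[\sigma]$ for $\sigma\le0$. Let $h=2A/N$. For $k>N$ we have $\varphi_{2k-1}[h]\le c_N<h$, and hence $\varphi_{2k-1}[h]=\varphi_{2k-2}[h]$. The difference of the two sums telescopes, and (\ref{pointwise}) gives
$$\Theta_N[h]-\Phi_N[h]=\varphi_{2N}[h]-\varphi_{2JN}[h]\ge\frac{2a}N-\frac A{JN}\ge\frac aN.$$
For $h<\delta<a$ concavity now yields
\begin{align*}
\frac{\Phi_N[\delta]-\Phi_N[0]}\delta&\le\frac{\Phi_N[h]-\Phi_N[0]}h\le\frac{\Theta_N[h]-\Theta_N[0]}h-\frac a{2A}\\
&\le\frac{\Phi_N[0]-\Phi_N[-\delta]}\delta-\frac a{2A}.
\end{align*}
Let $N\to\infty$ along the subsequence, and then $\delta\to0$. We see that the superdifferential of $\Phi(p,\cdot)$ at $q=-G(p)$ is an interval of length at least $a/(2A)$. Its elements are at most $(A\ln J)/a$ in absolute value. So it contains two consecutive numbers $\theta_i,\theta_{i+1}$ of the grid $\theta_i=ia/(4A)$, with $i$ in a finite set independent of $p$.

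The functions
$$b_i(p)=\sup\{\Phi(p,q)-\theta_iq:\ (p,q)\in U,\ |q|\le L\}$$
are finite and concave on $O$. If $\theta_i$ belongs to the above superdifferential, then $b_i(p)=\Phi(p,-G(p))+\theta_iG(p)$. Hence at each point of $O$ the function $G$ equals one of the finitely many DC functions $(4A/a)(b_{i+1}-b_i)$. The mixing lemma completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th1}]
Lemmas \ref{lower} and \ref{upper} give $\mathcal E_N(g)=\vartheta c_N$, and show that the pairs $(f_R,\{0\})$ suffice. Since $\varphi_1=\gamma+D$, we have $c_1=\sup\min\{\varphi_1,\chi\}=\Delta$. This proves statement 1.

The lower bounds of statement 2 follow from Lemma \ref{lower}, and $c_N\le c_1=\Delta$. For the remaining bound put
$$\tilde G(p)=\min_{p'\in\R^n}\{G(p')+\mu|p-p'|^2\},\qquad\phi(p)=\mu(1-|p|^2).$$
Then $\tilde G\le G\le\tilde G+L^2/(4\mu)$, and $\tilde G+\phi$ is a minimum of affine functions. Lemma \ref{major} with $\mu=L\sqrt N/2$ gives $c_N\le L/\sqrt N$.

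If $G=G_1-G_2$ with $G_1,G_2$ convex on $\R^n$, apply Lemma \ref{major} with $\tilde G=G$ and $\phi=\max_BG_1-G_1$. This gives $c_N=O(1/N)$. The local converse is Lemma \ref{dc}. If $D(0)>0$, that lemma gives $G=G_1-G_2$ near $0$ with convex $G_1,G_2$. By homogeneity $G(p)=G_1'(0;p)-G_2'(0;p)$ for all $p\in\R^n$, and both directional derivatives are finite and convex in $p$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th2}]
For $l\in\{4,8,16,\dots\}$ and $i\in\{0,1\}$ let $S_i^l$ be the set of points of the unit sphere in $\R^3$ with latitude $\pm1/l$ and longitude $(2k+i)\pi/l$, $k=0,\dots,l-1$. The sets $\co S_0^l$ and $\co S_1^l$ are prisms over regular $l$-gons, turned through the angle $\pi/l$ relative to each other. Hence
\begin{equation}\label{prism}
\varkappa S_{1-i}^l\subset\co S_i^l,\qquad\varkappa=\cos(\pi/l).
\end{equation}
Let $S_i=\bigcup_lS_i^l$. A point $p\in S^l_{1-i}$ differs from any point of $S_i$ by at least $1/(2l)$ in latitude, or else has the same latitude and differs by at least $\pi/l$ in longitude. So $\dist(p,S_i)\ge1/(4l)$.

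The closed sets
$$Z_i=\{e:\ |e|=1,\ \dist(e,S_i)\le\dist(e,S_{1-i})\}$$
cover the sphere. For $p\in S_{1-i}^l$ and $e\in Z_i$ we have $\dist(p,S_i)\le2|p-e|$. Thus $\dist(p,Z_i)\ge1/(8l)$. On the sphere put
$$G(p)=\dist(p,Z_0)^{2\alpha},\qquad H(p)=\dist(p,Z_1)^{2\alpha},$$
and extend both functions by positive homogeneity. They are Lipschitz because $2\alpha\ge1$, so they are Hamiltonians of systems $g$ and $f$ with simple motions. Clearly $\min\{H,G\}\equiv0$.

\emph{Lower bound.} Choose $l$ with $5\sqrt N\le l<10\sqrt N$ and put $\eta=(8l)^{-2\alpha}$. Then $G\ge\eta$ on $S_1^l$ and $H\ge\eta$ on $S_0^l$. Take $K=B$ in Lemma \ref{evade}. We claim that
$$\psi_j\ge\varkappa^{j-1}\eta\quad\text{on the set }\varkappa^{j-1}S^l_{j\bmod2}.$$
This holds for $j=1$. If it holds for $j$, then by (\ref{prism}) and concavity $\psi_j\ge\varkappa^{j-1}\eta$ on $\varkappa^jS^l_{(j+1)\bmod2}$. On that set the Hamiltonian used at step $j+1$ is at least $\varkappa^j\eta$, which proves the claim. Since $\varkappa^{2N}\ge1-N\pi^2/l^2>1/2$, we obtain
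$$\eps_N(f,g,\{0\})\ge\tfrac12\,80^{-2\alpha}\,\vartheta N^{-\alpha}.$$

\emph{Upper bound.} Let $\delta=N^{-1/2}$. For $e\in Z_0$ put
$$h_e(p)=(|p-e|^2+\delta^2)^\alpha-\delta^{2\alpha},\qquad\bar h_e(p)=|p|\,h_e(p/|p|),\qquad\bar h_e(0)=0.$$
We have $h_e(p)\le|p-e|^{2\alpha}\le h_e(p)+\delta^{2\alpha}$. So $\tilde G=\min_{e\in Z_0}\bar h_e$ satisfies $\tilde G\le G\le\tilde G+\delta^{2\alpha}$ on $B$.

On the sphere, $h_e$ and its gradient are bounded by an absolute constant, and its Hessian has norm at most $2\delta^{2\alpha-2}$. Therefore at a unit vector $p$ the Hessian of $\bar h_e$ has norm at most $\mu=C'\delta^{2\alpha-2}$, with an absolute constant $C'$. By homogeneity this Hessian annihilates $p$, while the Hessian of $|\cdot|$ at $p$ is the projection onto $p^\perp$. It follows that $\bar h_e-\mu|\cdot|$ is concave on every segment avoiding the origin, and by continuity on $\R^3$. Lemma \ref{major} with $\phi=\mu(1-|p|)$ gives
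$$c_N\le\delta^{2\alpha}+\mu/N=(1+C')N^{-\alpha}.$$
It remains to apply Theorem \ref{th1}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th3}]
Apply the construction of Lemma \ref{lower} to the frozen system $g(x_0,\omega,w)$, with one fixed $R\ge3L$. Keep the notation $f_R,e,K,\rho$, and let $\psi_j$ be the corresponding functions of Lemma \ref{evade}. By (\ref{line}), $\sup_K\psi_{2N}>0$ for every $N$.

For $X=(x,z)\in\R^n\times\R^{n+1}$ let $f$ be the system $\dot x=0$, $\dot z=f_R(u,v)$. Put
$$y(t,X)=(x-x_0,0)+z-(\vartheta-t)e.$$
Then $\dot y=f_R+e$ along $f$, and $\dot y=(g(x,\omega,w),0)+e$ along $g$.

Let $C_1$ be a bound for $|g|$ and $\Lambda$ a Lipschitz constant of $g$ on the ball $|x-x_0|\le1$. For $\tau\in(0,\vartheta]$ with $C_1\tau<1$ put $t_0=\vartheta-\tau$, $\delta=\Lambda C_1\tau$, and
$$T=\{(t,X):\ t_0\le t\le\vartheta,\ |x-x_0|\le C_1(t-t_0)\},\qquad F=\{X:\ |y(\vartheta,X)|\le\delta\tau\}.$$
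No motion leaves $T$, and on $T$ the system $g$ differs from the frozen system by at most $\delta$.

For every $(v,w)$ a fixed convex combination of the first player's controls gives $\dot y=0$ in the frozen transformed system. In the actual one it gives $|\dot y|\le\delta$ on $T$. Hence $\{(t,X)\in T:|y(t,X)|\le\delta(t-t_0)\}$ is a bridge to $M_0(F)$ for $f^*$. In particular $(t_0,X_0)\in\W^*(F)$ for $X_0=(x_0,\tau e)$.

On the other hand, the induction proving (\ref{support}) applies inside $T$ to the variable $y$, with both Hamiltonians lowered on $K$ by the constant $\rho\delta$. It gives
$$\langle p,y(t,X)\rangle+(\vartheta-t)(\psi_j(p)-\rho\delta)\le\rho\delta\tau\qquad\text{for }(t,X)\in M_j(F)\cap T,\ p\in K.$$
Since $y(t_0,X_0)=0$, the inclusion $(t_0,X_0)\in M_{2N}(F)$ would imply $\sup_K\psi_{2N}\le2\rho\delta$. For a given $N$ this is false when $\tau$ is small enough.
\end{proof}

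\end{document}
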